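\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\barr}{barr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rbd}{rbd}

\begin{document}

\title{CLOSED CONVEX SETS WITHOUT ASYMPTOTIC HYPERPLANES AND THEIR BARRIER CONES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A closed convex set is called attaining if every linear function that is bounded above on it has a maximum there, that is, if its total normal cone equals its barrier cone. Motzkin decomposable sets are the basic examples. We prove that every nonempty closed convex subset of $\R^n$ is a Hausdorff limit of attaining sets if and only if $n\le 4$. For $n\ge5$ there is a barrier cone that belongs to no attaining set, and approximation also fails for some set at finite distance from a cone. The counterpart for functions is that every nonempty convex $F_\sigma$ subset of $\R^d$ is the domain of a lower semicontinuous convex function subdifferentiable throughout that domain if and only if $d\le3$.
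\end{abstract}

\section{Introduction}

A linear function that is bounded above on a polyhedron attains its maximum there. The same holds on every Motzkin decomposable set, that is, on every sum of a compact convex set and a closed convex cone \cite{GGMT}. We call a closed convex set with this property \emph{attaining}. In the language of Klee \cite{Kl}, these are the sets for which no hyperplane is an asymptote. Mart\'{\i}nez-Legaz and Pintea \cite{MP1,MP2} studied the cone of linear functions that have a maximum on a given set, called its total normal cone, and related it to Motzkin decomposability. The role of asymptotes in quadratic optimization is examined in \cite{MNS}.

When a finite supremum is not attained, attainment can be restored by a small change of the linear function, even in Banach spaces \cite{BP}. We ask whether one small change of the \emph{set} can restore it for all linear functions at once. A weaker question is whether some attaining set has the same barrier cone as the given one. We show that both questions have a positive answer for all closed convex subsets of $\R^n$ exactly when $n\le4$. In particular, there is a consistent system of linear inequalities in five variables such that every consistent system with the same bounded objectives has a bounded objective without an optimal solution.

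The closest earlier work known to us is that of Moffat, Moursi and Wang \cite{MMW}. They construct convex functions $f$ for which $\dom\partial f$ is prescribed, and they ask which convex or nearly convex sets can occur. In their problem $\dom f$ is free. Here it is prescribed as well, and this produces an obstruction that depends on the dimension.

Section 2 contains the main statements and a gluing lemma. Section 3 proves the approximation theorem in low dimensions. Section 4 establishes a restriction on the values of an everywhere subdifferentiable convex function near certain families of segments. Section 5 constructs such a family in $\R^4$ and completes the proofs.

\section{Definitions and preliminary results}

We write $\B$ for the closed unit ball of $\R^n$ and $S^{n-1}$ for the unit sphere. Let $C\subseteq\R^n$ be a nonempty closed convex set, with support function $\sigma_C$. Its \emph{barrier cone} is $\barr C:=\dom\sigma_C$, and the polar of this cone is the recession cone $0^+C$. The \emph{total normal cone} $N_C(\R^n)=\dom\partial\sigma_C$ consists of the vectors $u$ for which $\ip{u}{\cdot}$ has a maximum on $C$. One has
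\[
\inte\barr C\subseteq N_C(\R^n)\subseteq\barr C
\]
by \cite[Theorem 23.4]{R70}. Sets at finite Hausdorff distance have the same barrier cone.

\begin{definition}
A nonempty closed convex set $C\subseteq\R^n$ is \emph{attaining} if $N_C(\R^n)=\barr C$.
\end{definition}

\begin{remark}
Motzkin decomposable sets are attaining and have closed barrier cones. The converse, asserted in \cite[Section 3]{MP2}, does not hold. Let $f(a,b):=a^2/b$ on $\{a^2\le b\le1\}$, with $f(0,0):=0$ and $f:=+\infty$ elsewhere (compare \cite[Section 10]{R70}). This function is subdifferentiable throughout its compact domain, but its restriction to that domain is discontinuous. Its homogenization is therefore the support function of an attaining subset of $\R^3$ with a closed barrier cone. That set is not Motzkin decomposable, since the support function of such a set is continuous on its domain. We do not use that assertion.
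\end{remark}

\begin{theorem}\label{main}
For $n\ge1$, the following statements are equivalent:
\begin{enumerate}
\item $n\le4$.
\item For every nonempty closed convex set $C\subseteq\R^n$ and every $\varepsilon>0$, there is an attaining set $C'$ with $C\subseteq C'\subseteq C+\varepsilon\B$.
\item Every closed convex subset of $\R^n$ at finite Hausdorff distance from a closed convex cone is a Hausdorff limit of attaining sets.
\item For every nonempty closed convex set $C\subseteq\R^n$, there is an attaining set $C'$ with $\barr C'=\barr C$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{functions}
Every nonempty convex $F_\sigma$ set $B\subseteq\R^d$ satisfies
\[
B=\dom f=\dom\partial f
\]
for some lower semicontinuous (l.s.c.) proper convex function $f$ if and only if $d\le3$.
\end{corollary}

The $F_\sigma$ assumption is necessary for $B=\dom f$ alone. The following elementary fact shows that it is also sufficient for that equality.

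\begin{lemma}\label{cones}
Every convex $F_\sigma$ cone $K\subseteq\R^n$ containing $0$ is the barrier cone of a closed convex set.
\end{lemma}

\begin{proof}
Write $K=\bigcup_kL_k$ with $L_k$ compact, and choose $\varepsilon_k>0$ with $\varepsilon_kL_k\subseteq k^{-1}\B$. The set $D:=\conv(\{0\}\cup\bigcup_k\varepsilon_kL_k)$ is compact and generates $K$. The support function of its polar is the gauge of $D$, whose domain is $K$.
\end{proof}

\begin{definition}
Let $Y\subseteq\barr C\cap S^{n-1}$. A set $E\subseteq Y$ is \emph{$Y$-coverable} for $C$ if, for every $\delta>0$, there is a set $S\subseteq C+\delta\B$ such that $\sigma_S>\sigma_C$ on $E$ and every $z\in Y$ with $\sigma_S(z)>\sigma_C(z)$ has a maximum on $S$.
\end{definition}

For example, the vectors of $Y$ that attain their supremum over $C$ at a point of $k\B$ form a $Y$-coverable set: take $S:=(C\cap k\B)+\delta\B$.

\begin{lemma}\label{glue}
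Suppose that $Y\setminus N_C(\R^n)$ is covered by countably many $Y$-coverable sets. Then, for every $\varepsilon>0$, there is a closed convex set $C'$ with $C\subseteq C'\subseteq C+\varepsilon\B$ and $Y\subseteq N_{C'}(\R^n)$.
\end{lemma}

\begin{proof}
By the example, $Y=\bigcup_{k\ge1}E_k$ with each $E_k$ being $Y$-coverable. Choose $S_k$ for $E_k$ and $\delta=\varepsilon/k$, and put $C':=\cl\conv(C\cup\bigcup_kS_k)$. For $u\in Y$, some $\sigma_{S_k}(u)$ exceeds $\sigma_C(u)$, while $\limsup_k\sigma_{S_k}(u)\le\sigma_C(u)$. Hence $\sigma_{C'}(u)=\sigma_{S_j}(u)>\sigma_C(u)$ for some $j$, and this value is attained on $S_j$.
\end{proof}

\begin{remark}
A compact subset of $Y$ on which $\sigma_C$ is continuous is $Y$-coverable, with $S$ finite. Thus a semialgebraic closed convex set is a Hausdorff limit of attaining sets in every dimension.
\end{remark}

\section{Approximation in dimension at most four}

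Put $P:=\cl\barr C$. In this section a \emph{face} is a set $P\cap v^\perp$ with $v\in0^+C\cap S^{n-1}$. We first treat faces of dimension at most two. The idea is to round the support function upwards, so that every direction becomes a local minimizer of the rounded function.

\begin{lemma}\label{smallfaces}
Let $C\subseteq\R^n$ be a nonempty closed convex set. Let $Y$ consist of the vectors in $\barr C\cap S^{n-1}$ that lie in no face of dimension greater than two. For every $\varepsilon>0$ there is a closed convex set $C'$ with $C\subseteq C'\subseteq C+\varepsilon\B$ and $Y\subseteq N_{C'}(\R^n)$.
\end{lemma}

\begin{proof}
We may assume that $0\in C$. Put $\alpha:=\varepsilon/4$ and
\begin{gather*}
g(a):=\alpha\lceil\sigma_C(a)/\alpha\rceil+\alpha\qquad(a\in S^{n-1}),\\
C_0:=\{x:\ip ax\le g(a)\ \ \forall a\in S^{n-1}\},\qquad C_*:=C_0+\alpha\B.
\end{gather*}
Then $C\subseteq C_*\subseteq C+3\alpha\B$. The function $g\ge\alpha$ is l.s.c. and has a local minimum wherever it is finite. We will apply Lemma \ref{glue} to $C_*$.

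Vectors in $\inte P$ belong to $N_{C_*}(\R^n)$. For any other $u\in Y$, choose a face $G_u=P\cap v_u^\perp$ containing it. Suppose that $\dim G_u=1$, and put $x:=g(u)u$. Then $\ip{\cdot}{x}\le g$ near $G_u\cap S^{n-1}$. By compactness, $x+Mv_u\in C_0$ for large $M$. Thus $u$ has a maximum on $C_0$, and hence on $C_*$. From now on, $\dim G_u=2$.

\emph{Step 1: a countable decomposition.} We claim that there is $x_u$ with
\begin{equation}\label{xu}
\ip{\cdot}{x_u}\le g\ \text{ on }G_u\cap S^{n-1},\qquad\ip u{x_u}\ge\sigma_{C_0}(u).
\end{equation}
If $u$ is interior to $G_u\cap\barr C$ relative to the plane of $G_u$, take a subgradient at $u$ of the restriction of $\sigma_{C_0}$ to that plane. Otherwise $G_u\cap\barr C\subseteq\R u-\R_+e_u$ for a unit vector $e_u\perp u$ in that plane. When $u\in\rbd G_u$, we choose $e_u$ so that this half-plane contains $G_u$. Put $c:=g(u)$, take $k\ge2$ such that $g\ge c$ at angular distance less than $1/k$ from $u$, and set
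\begin{equation}\label{endpoint}
x_u:=cu+\frac{c}{\sin(1/k)}\,e_u.
\end{equation}
The function $\phi\mapsto\ip{u\cos\phi+e_u\sin\phi}{x_u}$ equals $c$ at $0$, is nonpositive on $[-\pi,-1/k]$, and has derivative at least $c$ on $[-1/k,1/k]$. This gives \eqref{xu}, even with $\min(g,c)$ in place of $g$.

The vectors under consideration are therefore covered by countably many sets $E$ of the following two types.
\begin{enumerate}
\item[(I)] For a fixed $k$, one has $\|x_u\|\le k$, and $G_u$ contains the arc of radius $1/k$ centered at $u$. Here we put $\tilde g:=g$.
\item[(II)] For fixed $k$ and $c$, one has $u\in\rbd G_u$, the arc $G_u\cap S^{n-1}$ has length at least $1/k$, and $x_u$ is chosen as in \eqref{endpoint}. Here we put $\tilde g:=\min(g,c)$.
\end{enumerate}

\emph{Step 2: the covering sets.} Fix such a set $E$. Let $\delta>0$ be so small that unit vectors $z,w$ with $(\alpha+\delta)\ip zw>\alpha$ make an angle less than $1/(4k)$. Choose $\theta\in(0,1)$ with $\theta\|x_u\|<\min(\alpha,\delta)/4$ on $E$. Split $E$ into finitely many subsets on which $u$ and $(1-\theta)x_u$ vary very little. It suffices to treat each subset separately. We may thus assume that there are $w\in S^{n-1}$ and $x\in\R^n$ such that every $u\in E$ makes an angle less than $1/(4k)$ with $w$ and satisfies
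\begin{gather*}
\|x-x_u\|\le\alpha/2,\qquad\ip{\cdot}{x}<\tilde g\ \text{ on }G_u\cap S^{n-1},\\
\ip u{x+(\alpha+\delta)w}>\sigma_{C_*}(u).
\end{gather*}
The compact set $A:=\{a\in P\cap S^{n-1}:\ip ax\ge\tilde g(a)\}$ misses all these faces $G_u$. Put $\rho_u:=\min_{a\in A}|\ip a{v_u}|\in(0,1]$, with $\rho_u:=1$ if $A=\emptyset$, and define
\[
y_u:=(1+\|x\|)\rho_u^{-2}v_u,\qquad S:=x+(\alpha+\delta)w+\cl\{y_u:u\in E\}.
\]
Then $\ip{\cdot}{y_u}\le0$ on $P$, and
\begin{equation}\label{onA}
\ip a{y_u}\le-(1+\|x\|)/\rho_u\qquad(a\in A).
\end{equation}
It follows that $x+y_u\in C_0$, so $S\subseteq C_*+\delta\B$. Since $\ip u{y_u}=0$, we also have $\sigma_S>\sigma_{C_*}$ on $E$.

\emph{Step 3: attainment.} Suppose that $z\in Y$ satisfies $\sigma_S(z)>\sigma_{C_*}(z)$ and has no maximum on $S$. Then $(\alpha+\delta)\ip zw>\alpha$. Moreover, there are $u_i\in E$ such that $\rho_{u_i}\to0$ and $\ip z{y_{u_i}}$ is bounded below. Passing to a subsequence, let $u_i\to u_0$ and $v_{u_i}\to v$. The angle between $z$ and $u_0$ is less than $1/(2k)$.

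The face $G:=P\cap v^\perp$ contains $z$ and meets $A$. It also contains a limit of the arcs described in (I) or (II). As $z\in Y$, it has dimension two. By \eqref{onA}, $\ip a{y_{u_i}}\to-\infty$ for every $a\in A$. Consequently $z\notin A$. Also $z\in\rbd G$, since otherwise $z-sa\in P$ for some $a\in A\cap G$ and $s>0$, which would give $\ip z{y_{u_i}}\to-\infty$.

In case (I) this is impossible, because $G$ contains the arc of radius $1/k$ centered at $u_0$.

In case (II), we may assume that $e_{u_i}\to e_0$. Write $a(\phi):=u_0\cos\phi+e_0\sin\phi$. The face $G$ contains $a([-1/k,0])$. Hence $z=a(\phi_0)$ with $0\le\phi_0<1/(2k)$, and $G\cap S^{n-1}\subseteq a([\phi_0-\pi,\phi_0])$. On $[\phi_0-\pi,-1/k]$ one has $\ip{a(\phi)}x\le\alpha/2<\tilde g(a(\phi))$. On $(-1/k,\phi_0]$ one has $\tilde g(a(\phi))=c$, and $\ip{a(\phi)}x$ increases to $\ip zx<c$. Thus $G\cap A=\emptyset$, a contradiction.

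So the sets of both types are $Y$-coverable for $C_*$, and Lemma \ref{glue} applies.
\end{proof}

\begin{proposition}\label{positive}
Statement 2 of Theorem \ref{main} holds for $n\le4$.
\end{proposition}

\begin{proof}
For $n\le3$ this is Lemma \ref{smallfaces}. Let $n=4$ and $Y:=\barr C\cap S^3$. After applying that lemma, we may assume that $Y\setminus N_C(\R^4)$ lies in the union of the three-dimensional faces. There are countably many of these. By Lemma \ref{glue}, it is enough to show that $Y\cap v^\perp$ is $Y$-coverable for each unit vector $v\in0^+C$.

Let $\delta>0$, and let $D$ be the closure of the projection of $C$ onto $v^\perp$. Apply the three-dimensional case to $D$ with tolerance $\delta/3$, and add the ball of radius $\delta/3$ in $v^\perp$. We get an attaining set $D'\subseteq v^\perp$, within $2\delta/3$ of $D$, with $\sigma_{D'}>\sigma_C$ on $Y\cap v^\perp$. Since $v\in0^+C$, for each $y\in D'$ there is $M_y\ge1+\|y\|^2$ such that $y+M_yv\in C+\delta\B$. Let $S$ be the closure of the set of these points. The vectors of $Y\cap v^\perp$ have the same maxima on $S$ as on $D'$. Any other $u\in Y$ satisfies $\ip uv<0$, so $\ip u{\cdot}$ tends to $-\infty$ at infinity on $S$ and has a maximum there too.
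\end{proof}

\section{Subdifferentiable functions and systems of frames}

Let $f:\R^d\to\R\cup\{+\infty\}$ be a l.s.c. proper convex function. Let $t$ be an affine function on $\R^d$, which we call the \emph{abscissa}.

A \emph{frame} $E$ is given by a compact set $T_E\subseteq\dom f$, its \emph{tube}, and a nonempty family of segments $[p,q]\subseteq T_E$, its \emph{chords}. We denote by $L_E$ and $R_E$ the closures of the sets of left endpoints $p$ and of right endpoints $q$, and we require that
\[
I_E:=\big(\max t(L_E),\min t(R_E)\big)\ne\emptyset.
\]
By lower semicontinuity, an upper bound for $f$ at all right endpoints is an upper bound on $R_E$, and likewise on the left. We write $T_E(s):=T_E\cap\{t=s\}$.

In the next definition, one should think of a left part as joining the left end of a frame to a new vertex placed close to its chords.

\begin{definition}
A \emph{system of frames} is a set of frames, some of which are declared to be \emph{copies}, \emph{left parts} or \emph{right parts} of others, subject to the following conditions and to their mirror images.
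\begin{enumerate}
\item[(F1)] Being a copy is reflexive and transitive, and the chords of a copy of $E$ are chords of $E$. A copy of a left part, a left part of a copy, and a left part of a left part of $E$ are left parts of $E$. If $E'$ is a copy or a left part of $E$, then $T_{E'}\subseteq T_E$ and $L_{E'}\subseteq L_E$.
\item[(F2)] For each chord $[p,q]$ of $E$, there are copies $E'$ of $E$ with $T_{E'}$, $L_{E'}$ and $R_{E'}$ contained in arbitrarily small neighborhoods of $[p,q]$, $p$ and $q$, respectively.
\item[(F3)] For each nonempty open interval $J\subseteq I_E$, some left part $E'$ of $E$ has $t(R_{E'})\subseteq J$.
\item[(F4)] For each left part $E'$ of $E$, some right part $E''$ of $E$ has $L_{E''}\subseteq R_{E'}$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{low}
Suppose that $f$ is subdifferentiable at every point of every tube of a system of frames. Let $E$ be a frame with $f\le c$ on $L_E\cup R_E$. Then, for each $\varepsilon>0$ and each nonempty open interval $J\subseteq I_E$, there is a left part $E'$ of $E$ with $t(R_{E'})\subseteq J$ and $f\le c+\varepsilon$ on $R_{E'}$.
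\end{proposition}

The proof needs some preparation. First, \emph{every frame has a copy $E'$ with $f$ bounded on $R_{E'}$.} Otherwise (F2) and lower semicontinuity would give successive copies $E_k$ with $f>k$ on $R_{E_k}$. These nested compact subsets of $\dom f$ would have a common point, which is absurd.

For $\tau\in I_E$, define
\[
\psi_E(\tau):=\sup_{U}\ \inf\Big\{\sup_{R_{E'}}f:\ E'\text{ is a left part of }E,\ t(R_{E'})\subseteq U\Big\},
\]
where $U$ runs over the open neighborhoods of $\tau$. By (F4), right parts and their left ends give the same function. Hence $\psi_{E'}\ge\psi_E$ on $I_{E'}\cap I_E$ for every part $E'$ of $E$. The function $\psi_E$ is l.s.c. and bounded below. By (F3), the previous paragraph and (F2), it is finite somewhere in each open subinterval of $I_E$.

An affine function $\ell:\R\to\R$ \emph{touches} $\psi_E$ at $\tau_0$ if $\psi_E(\tau_0)=\ell(\tau_0)$ and, for some $K>0$,
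\[
\psi_E(\tau)\ge\ell(\tau)-K(\tau-\tau_0)^2\quad\text{near }\tau_0.
\]
Touching points exist in every interval $(a,b)\subseteq I_E$: minimize $\psi_E(\tau)+(\tau-a)^{-1}+(b-\tau)^{-1}$. This is the usual density of proximal subgradients \cite[Chapter 1]{CLSW}.

\begin{definition}
A triple $(E,\tau_0,\ell)$ is an \emph{obstruction} if $f$ is bounded on $L_E\cup R_E$, the function $\ell$ touches $\psi_E$ at $\tau_0$, and the following condition or its mirror image holds.
\begin{enumerate}
\item[(O)] There are $\beta>0$ and $\tau_-\in I_E$, with $\tau_-<\tau_0$, with this property. If a left part $E'$ of $E$ has $|t-\tau_0|<\beta$ and $f-\ell\circ t<\beta$ on $R_{E'}$, then $f-\ell\circ t\le-\beta$ at the point of abscissa $\tau_-$ on each chord of $E'$.
\end{enumerate}
\end{definition}

Convexity along the chords, together with $L_{E'}\subseteq L_E$, shows that
\begin{equation}\label{criterion}
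\sup_{L_E}(f-\ell\circ t)<0\quad\Longrightarrow\quad\text{(O)}.
\end{equation}
The same holds on the right. The main point is that obstructions reproduce themselves.

\begin{lemma}\label{reproduce}
Let $(E,\tau_0,\ell)$ be an obstruction, let $U$ be a neighborhood of $\tau_0$, and let $\gamma,k>0$. There are an obstruction $(E_1,\tau_1,\ell_1)$ with $E_1$ a part of $E$, a number $\gamma_1>0$, and a compact interval $J_1\subseteq U$ with $\tau_1\in\inte J_1$, such that for all $s\in J_1$:
\begin{enumerate}
\item[(a)] $f>\ell(s)-\gamma$ on $T_{E_1}(s)$;
\item[(b)] $f<\ell_1(s)-2\gamma_1$ at some point of $T_{E_1}(s)$;
\item[(c)] $T_{E_1}(s)$ has diameter at most $\gamma_1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, assume that (O) holds on the left. Replacing $f$ by $f-\ell\circ t$ and $t$ by $t-\tau_0$, assume that $\ell=0$ and $\tau_0=0$. Let $r>0$ be small, and put
\[
\eta:=Kr^2,\qquad\kappa:=r^{3/2}.
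\]
Thus $\eta/\kappa\to0$ and $\kappa/r\to0$ as $r\to0$. All inequalities below hold once $r$ is small enough in terms of the given data. In particular, $\kappa<\gamma$, $[-r,r]\subseteq U$, and $\psi_E\ge-\eta$ on $[-r,r]$.

\emph{Step 1: a nearly extremal chord.} Call a left part $E'$ of $E$ \emph{low} if $|t|<r$ and $f<\eta$ on $R_{E'}$. Call the chords of such parts low as well. For a low chord $[p,q]$, put $\tau:=t(q)$, and let $\varphi(s)$ be the value of $f$ at its point of abscissa $s$. The function $\varphi$ is convex and continuous, with $\varphi(\tau_-)\le-\beta$ and $\varphi(\tau)<\eta$. Define the \emph{reach} of the chord by
\[
\rho:=\tau-\max\{s:\varphi(s)\le-\kappa\}.
\]
Then $\varphi\le-\kappa$ on $[\tau_-,\tau-\rho]$ and $\varphi>-\kappa$ on $(\tau-\rho,\tau]$. Convexity gives $\rho\le2(r-\tau_-)\kappa/\beta<r/10$.

Since $\psi_E(0)=0$, some low part has $|t|<r/2$ on its right end set. One of its chords has $f(q)>-\kappa$, for otherwise (F2) would give $\psi_E(t(q))\le-\kappa<-\eta$. So, among the low chords with $\tau+\rho>-r/2$, the supremum of the reaches is positive. Fix such a chord whose reach exceeds half of this supremum. From now on $\tau$ and $\rho$ refer to this chord.

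A low chord with right abscissa $\tau'\ge\tau-\rho$ has reach $\rho'\le2\rho$. Indeed, otherwise $\tau'+\rho'>\tau+\rho>-r/2$, and $\rho'$ would exceed the supremum. Therefore
\begin{equation}\label{maximal}
f\le-\kappa\text{ at abscissa }\tau-3\rho\text{ on every low chord with }\tau'\ge\tau-\rho.
\end{equation}

\emph{Step 2: the new frame.} Put $J:=[\tau-3\rho/4,\tau-\rho/2]\subseteq(-r,r)$ and $\gamma_1:=\kappa/30$. Apply (F2) to the chosen chord. Using lower semicontinuity, we obtain a low part $E_1$ such that $|t-\tau|<\rho/4$ on $R_{E_1}$ and such that, for $s\in J$, we have (c) and $f>-\kappa$ on $T_{E_1}(s)$. The latter gives (a). By \eqref{maximal} and convexity, $f\le\eta-\kappa/13$ over $J$ on all chords of $E_1$.

Let $\ell_1$ touch $\psi_{E_1}$ at some $\tau_1\in\inte J$. Then
\[
\ell_1(\tau_1)=\psi_{E_1}(\tau_1)\ge\psi_E(\tau_1)\ge-\eta,
\]
so (b) holds on a small interval $J_1\subseteq J$ around $\tau_1$. Clearly $f$ is bounded on $L_{E_1}\cup R_{E_1}$.

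\emph{Step 3: condition \textup{(O)}.} If $\ell_1\circ t>\eta$ on $R_{E_1}$, the mirror image of \eqref{criterion} applies. Otherwise $\ell_1(s_0)\le\eta$ for some $s_0$ with $\rho/4\le s_0-\tau_1\le\rho$. Let $\xi$ be the slope of $\ell_1$. Recall that left parts of $E_1$ are left parts of $E$.

If $\xi>0$, then $\ell_1(\tau_1)<\eta$ and $\xi\le8\eta/\rho$, so $\ell_1(\tau-3\rho)\ge-25\eta>-\kappa$. For a small enough new constant in place of $\beta$, the left parts to be tested in (O) are low and have right abscissas at least $\tau-\rho$. Hence \eqref{maximal} gives (O) at the abscissa $\tau-3\rho$.

If $\xi\le0$ and $\ell_1(\tau_1)<\beta$, then $\ell_1(\tau_-)\ge-\eta>-\beta$. Condition (O) for $E$ now gives (O) for $E_1$ at the same abscissa $\tau_-$.

Finally, if $\xi\le0$ and $\ell_1(\tau_1)\ge\beta$, then $-\xi\ge(\beta-\eta)/\rho\ge\beta/r$. On $L_{E_1}\subseteq L_E$ we get
\[
\ell_1\circ t\ge\beta(|\tau_-|-r)/r>1+\sup_{L_E}f,
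\]
and \eqref{criterion} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{low}]
If the conclusion fails, then $\psi_E\ge c+\varepsilon$ on $J$. Let $\ell$ touch $\psi_E$ at $\tau_0\in J$. Then $\ell\circ t\ge c+\varepsilon$ on $L_E$ or on $R_E$, so $(E,\tau_0,\ell)$ is an obstruction by \eqref{criterion}.

Apply Lemma \ref{reproduce} repeatedly, with $k=1,2,\dots$, each time taking for $U$ and $\gamma$ the interval and the number produced by the preceding step. We obtain $E_k,\ell_k,\gamma_k,J_k$, with nested tubes and nested intervals. Choose $s\in\bigcap_kJ_k$ and $x\in\bigcap_kT_{E_k}(s)$. By (a) at step $k+1$ and (b) at step $k$, there is $w_k\in T_{E_k}(s)$ with
\[
f(x)-f(w_k)>\gamma_k\ge k\|x-w_k\|.
\]
Thus $\partial f(x)=\emptyset$, a contradiction.
\end{proof}

\section{A barrier cone that forces asymptotic hyperplanes}

\begin{theorem}\label{negative}
\begin{enumerate}
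\item There is a nonempty bounded convex $F_\sigma$ set $B\subseteq\R^4$ such that $\dom\partial f\ne B$ for every l.s.c. proper convex function $f$ with $\dom f=B$.
\item There is a l.s.c. proper convex function $e$ on $\R^4$, with compact domain and with $0\le e\le1$ there, such that $\dom\partial f\ne\dom f$ for every l.s.c. convex function $f$ with the same domain and with $|f-e|\le1/3$ on it.
\end{enumerate}
\end{theorem}

In order to prove this, we construct nested families of polytopes in $\R^3$, lift them to the graph of a convex function, and obtain a system of frames on that graph. The coordinates in $\R^3$ are $(t,y,h)$.

\begin{definition}
A \emph{plate} is a three-dimensional polytope $W$, together with an affine \emph{level function} $\lambda$ and a list $Z_0,\dots,Z_l$ of at least two of its edges, called \emph{anchors}, such that:
\begin{enumerate}
\item[(P1)] $\partial\lambda/\partial h\ne0$, and $\lambda(W)=\lambda(Z_i)=[0,1]$ for every $i$;
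\item[(P2)] the sets $t(Z_i)$ are pairwise disjoint, and for any choice of $z_i\in Z_i$, the points $(t(z_i),y(z_i))$ lie on the graph of a strictly concave function;
\item[(P3)] for $0<u<1$, the open segment joining the points of level $u$ on any two anchors lies in $\inte W$.
\end{enumerate}
\end{definition}

The list need not be ordered by abscissa. A slab $W\cap\lambda^{-1}([a,b])$, with $0\le a<b\le1$, is a plate once $\lambda$ is rescaled.

\medskip\noindent\textbf{The basic operation.} Let $W$ be a plate and $1\le k\le l$. Let $\tau$ lie in a bounded gap between the sets $t(Z_0),\dots,t(Z_k)$, and let $z_i\in Z_i$ have level $1/2$. Consider the segment joining the two points $z_i$ that border this gap. By (P3), we may move its point of abscissa $\tau$ slightly, increasing $y$ and keeping $t$ and $\lambda$ fixed, to a point $z\in\inte W$ such that $z_0,\dots,z_k,z$ satisfy the concavity condition of (P2). There is then an affine function
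\[
\mu=y(z)+a(t-\tau)-y
\]
that is positive at $z_0,\dots,z_k$. Choose small positive numbers $\delta,\delta',\delta''$, each small enough in terms of the preceding ones. Put
\begin{gather*}
\lambda_s:=\lambda-\tfrac12-s\delta\mu,\qquad\nu_s:=\lambda_s-\delta'(t-\tau),\\
V_j:=W\cap\{|\lambda_j|\le\delta'',\ \nu_{j+1/3}\le0\le\nu_{j-1/3}\}\qquad(j=0,\dots,k),\\
Z^*:=\{\mu=0,\ \lambda-\tfrac12=\delta'(t-\tau),\ |\lambda-\tfrac12|\le\delta''\}.
\end{gather*}
Since $(t,\mu,\lambda)$ are affine coordinates, $Z^*$ is a short segment in $\inte W$ centered at $z$. The inequalities for $\nu$ imply that $\mu\ge0$ on $V_j$, that $V_j\cap\{\mu=0\}=Z^*$, and that $V_j\cap V_{j'}=Z^*$ for $j\ne j'$. Thus the $V_j$ meet along the common edge $Z^*$, like the pages of a book.

On the short segments $Z_i\cap\{|\lambda_j|\le\delta''\}$, $i\le k$, the two inequalities for $\nu$ are strict, because $\mu(z_i)>0$. We give $V_j$ the level function $\frac12+\lambda_j/(2\delta'')$ and the anchors
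\[
Z_0\cap V_j,\ \dots,\ Z_j\cap V_j,\ Z^*.
\]
Conditions (P1) and (P2) are clear. For (P3), the midpoints of the segments in question lie in $\inte W$ and satisfy all defining inequalities of $V_j$ strictly.

The \emph{children} of $W$ are the following plates:
\begin{itemize}
\item the \emph{pages} $V_0,\dots,V_k$;
\item the slab $W\cap\{\lambda\le1/4\}$, with all its anchors;
\item the slab $W\cap\{\lambda\ge3/4\}$, with only its anchors of indices $0,\dots,k$.
\end{itemize}
The convex piecewise affine function
\[
\chi:=|\lambda-\tfrac13|+|\lambda-\tfrac23|+\sum_{j=0}^{k-1}|\nu_{j+1/2}|
\]
has the following property.
\begin{enumerate}
\item[($*$)] For each child $V$ of $W$ there is an affine function $\chi_V\le\chi$ on $W$, with equality on $V$ and strict inequality at the points of the other children that are not in $V$.
\end{enumerate}

\noindent\textbf{The generations.} Generation $0$ consists of the plate $\{|t|+|y|\le1,\ 0\le h\le1\}$, with $\lambda=h$ and with $Z_0$ and $Z_1$ its edges at $t=-1$ and $t=1$. Every generation will be a finite family of plates, any two of which are disjoint or meet exactly in a common anchor. The incidence graph of its plates and anchors will be a forest.

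To pass from generation $m$ to generation $m+1$, select one plate and apply the basic operation. We take $Z^*$ within $2^{-m-1}$ of the point of abscissa $\tau$ on the segment used there. We also make each sub-anchor at most a quarter as long as its parent anchor.

Next, move away from the selected plate along its tree. Suppose that a plate $W'$, with level function $\lambda'$, is reached through its anchor $Z$. Its children are the slabs $W'\cap\lambda'^{-1}(\lambda'(Z'))$, with all their anchors, where $Z'\subseteq Z$ runs over the anchors of the children already constructed. Extend $\chi$ from $Z$ to $W'$ as a function of $\lambda'$. The segments $Z'$ are pairwise disjoint, so these slabs are disjoint and ($*$) holds for $W'$. A plate in any other tree has itself as its only child, and we put $\chi:=0$ on it.

The children form generation $m+1$. To each old sub-anchor of each child of the selected plate we have attached its own copy of the corresponding branch, and the pages are joined along $Z^*$. Hence the intersection and forest properties persist. Plates of different generations are regarded as distinct.

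A descendant $W'$ of $W$, possibly $W$ itself, \emph{extends} $W$ if its list begins with sub-anchors of all the anchors of $W$. It is a \emph{copy} of $W$ if it has no further anchors. Every plate has a copy among its children. There are only countably many admissible triples $(W,k,\tau)$ with $\tau$ rational. We can therefore arrange that, for each of them, the operation $(k,\tau)$ is applied to a copy of $W$ at infinitely many steps.

\begin{lemma}\label{anchors}
\begin{enumerate}
\item Along an infinite line of descendants, nested anchors shrink to a point.
\item Let $Z$ be the last anchor of a plate $V$. Every anchor $Z'\subseteq Z$ of the same or a later generation contains the last anchor of a copy of $V$.
\item Let $W'$ extend $W$ without being a copy of it, and let $W$ have anchors $Z_0,\dots,Z_l$. Then the last anchor of $W'$ lies in the segment $Z^*$ of an operation with $k\ge l$ on a plate that extends $W$.
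\end{enumerate}
\end{lemma}

\begin{proof}
1. The line belongs to the tree of the selected plate infinitely often. Otherwise some plate in it would have no selected copy. Each time, its anchors shrink by a factor of at least four.

2. Within a generation, anchors are equal or disjoint, and they miss the interiors of the plates. So a later anchor inside $Z$ arises from $Z$ by successive passage to sub-anchors. Whenever such a sub-anchor is formed, every plate at the parent anchor has a child that lists this sub-anchor and keeps all earlier indices. By induction, $Z'$ is an anchor of a plate extending $V$. A later operation on a copy of that plate produces an upper slab in which the additional anchors are deleted.

3. The list of a child consists of sub-anchors of an initial part of its parent's list, possibly followed by $Z^*$. Trace the last anchor of $W'$ back to the step at which it appeared. The anchors of $W$ were kept up to and including that step.
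\end{proof}

\noindent\textbf{The lifting.} Let $X_m$ be the union of the plates of generation $m$, and let $X:=\bigcap_mX_m$. The next proof uses the standard perturbation argument for regular subdivisions \cite{DRS}.

\begin{lemma}\label{lift}
There is a convex function $\Phi:\R^3\to\R$ with the following properties, where $\hat x:=(x,\Phi(x))$.
\begin{enumerate}
\item $\Phi$ is affine on the intersection of each infinite line of descendants.
\item If $x$ lies in a plate $W$, and $\hat x$ is a convex combination with positive weights of points $\hat x_j$ with $x_j\in X$, then all $x_j$ lie in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct affine functions $\ell_W$ such that the maximum $\Phi_m$ of those of generation $m$ satisfies
\begin{equation}\label{contact}
\{x\in X_m:\Phi_m(x)=\ell_W(x)\}=W
\end{equation}
for each plate $W$ of that generation. Start with $0$. For a child $V$ of $W$, put $\ell_V:=\ell_W+\varepsilon\chi_V$, and consider on $X_m$ the function
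\[
\Phi_m+\varepsilon\chi-\ell_V=(\Phi_m-\ell_W)+\varepsilon(\chi-\chi_V).
\]
The first summand vanishes on $W$ and is positive elsewhere. The second is nonnegative on $W$. Triangulate each plate so that $\chi$ is affine on each simplex, and check at the vertices. For small $\varepsilon>0$, the sum is then nonnegative on $X_m$ and positive outside $W$. The set $X_{m+1}\cap W$ is the union of the children of $W$. So, by ($*$), the sum vanishes on $X_{m+1}$ exactly on $V$. This gives \eqref{contact} for $m+1$.

Put $\Phi:=\sum_mc_m\Phi_m$, with $c_m>0$ small enough for locally uniform convergence. Property 1 is clear. In 2, equality in Jensen's inequality for $\Phi$ forces equality for each $\Phi_m$. For the generation $m$ of $W$, it follows that $\Phi_m(x_j)=\ell_W(x_j)$, and \eqref{contact} applies.
\end{proof}

We assign a \emph{rank} to each plate. The initial plate has rank $0$. Every child has the rank of its parent, except for the page $V_0$, whose rank is greater by one. A plate extending $W$ has the rank of $W$, because $V_0$ does not keep the anchor of index $1$. Let $X^{(r)}$ be the compact set of points that lie in a plate of rank at most $r$ in every generation.

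\medskip\noindent\textbf{The frames.} Let $W$ have generation $m$ and rank $r$. Each pair of its anchors $Z,Z'$ that are consecutive in the order of abscissas defines a frame $E$, with tube
\[
T_E:=\{\hat x:x\in X^{(r)}\cap(\conv(Z\cup Z')+2^{-m}\B)\}.
\]
Along an infinite line of copies of $W$, the sub-anchors of $Z$ and $Z'$ shrink to points $p$ and $q$. The segments $[\hat p,\hat q]$ so obtained are the chords of $E$. They lie in $T_E$ by Lemma \ref{lift}.

The copies of $E$ are the corresponding frames on the copies of $W$. A left part of $E$ is a frame on a plate $W'$ that extends $W$ without being a copy, whose left anchor lies in the left anchor of $E$ and whose right anchor is the last one in the list of $W'$. Right parts are defined symmetrically.

\begin{lemma}\label{system}
Let $f$ be a l.s.c. proper convex function on $\R^4$ that is finite on all the sets $\hat X^{(r)}$. Then these frames form a system of frames. Moreover, let $E'$ be a left part of a frame on $W$. Then $W$ has a descendant with two anchors and greater rank, whose right anchor lies in $\inte W$ and whose frame $E^+$ satisfies $R_{E^+}\subseteq R_{E'}$.
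\end{lemma}

\begin{proof}
Let $W'$ extend $W$ and have generation $m'$. By induction, its anchors from the one in $Z$ to the one in $Z'$, in the order of abscissas, lie within $2^{-m}-2^{-m'}$ of $\conv(Z\cup Z')$. This gives the inclusion of tubes. A left endpoint of a chord of a left part lies over arbitrarily short anchors of plates extending $W$. Each of these plates has a copy of $W$ among its descendants, so the endpoint belongs to $L_E$. The rest of (F1) is immediate.

Condition (F2) follows from Lemma \ref{anchors} and the continuity of $\Phi$. For (F3), take a rational $\tau\in J$ and a copy of $W$ whose two relevant anchors are so short that $\tau$ lies between them. The last page of a sufficiently late operation $(l,\tau)$ on one of its copies carries the required left part, where $l$ is the last index of $W$.

Now let $E'$ be a left part of $E$, on a plate $W'$ with last anchor $A$. The operation given by statement 3 of Lemma \ref{anchors} has pages $V_0$ and $V_l$. By statement 2, both have copies whose last anchors lie in $A$. A chord endpoint over either of these last anchors lies over arbitrarily short anchors inside $A$. By statement 2 applied to $W'$, there is a point of $R_{E'}$ over each of those short anchors. So the endpoint belongs to $R_{E'}$.

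The copy of $V_l$ extends $W$ by exactly one anchor, which lies between those of $E$. It therefore carries the right part required in (F4). The mirror image is proved in the same way. The copy of $V_0$ carries $E^+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
1. Let $\Lambda:=X\cap\{t=-1\}$. Every plate meets $\{t=-1\}$ exactly in its anchor of index $0$. Define
\[
B:=\bigcup_{r\ge0}\conv\big(\hat\Lambda\cup\hat X^{(r)}\big).
\]
This is a bounded increasing union of compact convex sets. Suppose that $f$ is l.s.c., proper and convex, with $\dom f=\dom\partial f=B$.

By Baire's theorem, $f$ is bounded on a nonempty relatively open subset of $\hat\Lambda$. By Lemma \ref{anchors}, there is a plate such that $f$ is bounded on the part of $\hat\Lambda$ over its anchor $Z_0$. Pass to a descendant with two anchors, and then to a suitable copy. We get a plate $W_1$, with frame $E_1$, and a number $c$ such that $f\le c$ on $R_{E_1}$ and on the part of $\hat\Lambda$ over the left anchor of $W_1$. Fix $\tau^*\in I_{E_1}$.

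Apply Proposition \ref{low} and the last assertion of Lemma \ref{system} alternately. This gives successive descendants $W_1,W_2,\dots$, each with two anchors and with strictly increasing ranks, whose frames satisfy
\[
t>\tau^*\quad\text{and}\quad f\le c+1-2^{1-i}\qquad\text{on }R_{E_i}.
\]
The proposition applies at every step, because $f\le c$ on every $L_{E_i}$. The right anchor of $W_{i+1}$ lies in $\inte W_i$, so it is disjoint from the right anchor of $W_i$.

Choose one point in each $R_{E_i}$, and let $\hat x$ be a cluster point. Then $x\in\bigcap_iW_i$, $t(x)>-1$ and $f(\hat x)\le c+1$. Hence $\hat x\in B$, so $\hat x$ is a convex combination with positive weights of points $\hat x_j$ with $x_j\in\Lambda\cup X^{(r)}$, for some $r$. By Lemma \ref{lift}, every $x_j$ lies in every $W_i$. One of them has $t(x_j)>-1$, and so belongs to $X^{(r)}$. For all large $i$, this point lies both in $W_i$ and in a plate of the same generation and smaller rank. It must therefore lie in the right anchor of $W_i$. This is impossible for two consecutive values of $i$.

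2. Define $g$ on $\hat X$ by $g:=0$ where $|t|=1$ and $g:=1$ elsewhere. Let $e$ be its convex envelope, with domain $\conv\hat X$. Since $g$ is l.s.c. and $\hat X$ is compact, $e$ is l.s.c. and the infimum defining it is attained. We have $e=0$ on both end sets of the initial frame.

Let $x\in X$ lie in an anchor on which $|t|<1$. Anchors are edges of plates, so Lemma \ref{lift} shows that every representation of $\hat x$ uses only points over that anchor. Thus $e(\hat x)=1$.

Consequently, a function $f$ as in the statement satisfies $f\le1/3$ on both end sets of the initial frame, and $f\ge2/3$ on $R_{E'}$ for each of its left parts $E'$. By Proposition \ref{low}, $f$ is not subdifferentiable throughout its domain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The implication [1 $\Longrightarrow$ 2] is Proposition \ref{positive}, and 2 implies both 3 and 4.

Let $n\ge5$, and put $\iota(p):=(p,1,0,\dots,0)\in\R^n$ for $p\in\R^4$. If $C'$ is attaining, then $\sigma_{C'}\circ\iota$ is l.s.c., convex, and subdifferentiable throughout its domain. Take $B$ and $e$ from Theorem \ref{negative}.

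By Lemma \ref{cones}, $\R_+\iota(B)$ is a barrier cone. For an attaining set $C'$ with this barrier cone, the function $\sigma_{C'}\circ\iota$ would have domain $B$, which is impossible. So 4 fails.

Next, put $C:=\{x:\ip{\iota(p)}x\le e(p)\ \ \forall p\in\dom e\}$. Since $0\le e\le1$ on its domain, $C$ lies between the polar cone of $\iota(\dom e)$ and the translate of that cone by the fifth coordinate vector. Also $\sigma_C\circ\iota=e$, because $e$ is the supremum of its affine minorants. As $\dom e$ is bounded, Theorem \ref{negative} shows that no closed convex set sufficiently close to $C$ is attaining. So 3 fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{functions}]
For $d\le3$, Lemma \ref{cones} and Theorem \ref{main} give an attaining set $C\subseteq\R^{d+1}$ with barrier cone $\R_+(B\times\{1\})$. Take $f:=\sigma_C(\cdot,1)$. For $d\ge4$, the set in statement 1 of Theorem \ref{negative}, placed in $\R^4\times\{0\}$, is a counterexample.
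\end{proof}

\end{document}
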